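# Fair Matchings and the Limits of Coordinatewise Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a bipartite graph in which both sides rank their neighbors, and let $N_i(M)$ count the vertices that a matching $M$ gives a partner of rank at most $i$. The fair and rank-maximal matchings computed by Huang, Kavitha, Mehlhorn and Michail optimize these counts lexicographically. We ask how close all the counts can come to their separate maxima at once. The answer is exactly $3/8$. A lottery over matchings always attains this fraction in expectation, a single matching attains it up to a square-root additive term, and no larger constant is possible even for complete strict lists. Rank-maximal matchings guarantee only $1/4$, and fair matchings guarantee no positive fraction.

We also study the cost of keeping the expected size at least $\beta$ times the maximum. The best fraction is then $\frac32\beta(1-\beta)$ for $\frac12\le\beta\le\frac23$ and $\frac43(1-\beta)$ for $\beta\ge 0.92$. In between, we determine it within a factor $9/8$. For one-sided preferences it is $2\beta(1-\beta)$ for all $\beta\ge\frac12$, even if a $\beta$ fraction of every count of the fair matching must be kept.

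**1998 ACM Subject Classification** F.2.2 Computations on discrete structures

**Keywords and phrases** Matching with Preferences, Fairness and Rank-maximality, Rank Approximation, Tight Examples, Linear Programming Duality

## 1 Introduction

Let $G=(A\cup B,E)$ be a bipartite graph with $n$ vertices in which each endpoint of each edge gives that edge a rank in $\{1,\dots,r\}$, smaller ranks being better. For a matching $M$, let $N_i(M)$ be the number of vertices matched along an edge that they rank $i$ or better. Thus $N_r(M)=2|M|$.

Huang, Kavitha, Mehlhorn and Michail [7] call $(|M|,N_{r-1}(M),\dots,N_1(M))$ the *signature* of $M$. They give efficient algorithms for a *fair* matching, which maximizes the signature lexicographically, and for a *rank-maximal* matching, which does so in the reverse order.

A lexicographic guarantee says little about the later coordinates. Take a path with three edges, where the middle edge has ranks $(1,3)$ and the outer edges have ranks $(2,2)$. The fair matching has $N_1=0$, although $1$ is possible. The rank-maximal matching has $N_2=1$, although $4$ is possible. On many disjoint copies of the path both rules keep these ratios, while mixing the two solutions gives a better worst ratio. We ask how far the guarantees of [7] can be improved in this direction.

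Let $N_i^*=\max_M N_i(M)$, and let $\nu$ be the maximum size of a matching. A *lottery* is a probability distribution over matchings. We identify it with its fractional matching $x$, and write $|x|$ and $N_i(x)$ for the expected values. Since $G$ is bipartite, every fractional matching arises in this way.

▶ **Definition 1.** A lottery $x$ is *$(\alpha,\beta)$-balanced* if $|x|\ge\beta\nu$ and $N_i(x)\ge\alpha N_i^*$ for all $i$. Let $\alpha^*(\beta)$ be the largest $\alpha$ for which every instance has such a lottery.

Under any nonnegative, nonincreasing score on ranks, the total score is a nonnegative combination of the $N_i$. Hence a balanced lottery is an $\alpha$-approximation for all such scores at once. The parameter $\beta$ protects the size, which is the first concern of a fair matching. Our main result is the following.

| Range of $\beta$ | $\alpha^*(\beta)$ |
|---|---|
| $0\le\beta\le\frac12$ | $\frac38$ |
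| $\frac12\le\beta\le\frac23$ | $\frac32\beta(1-\beta)$ |
| $\frac23<\beta<0.92$ | between $\frac43\beta(1-\beta)$ and $\frac32\beta(1-\beta)$ |
| $0.92\le\beta\le1$ | $\frac43(1-\beta)$ |

We do not determine the exact value in the third range.

**Hard instances.** The upper bounds come from a union of matchings that compete for the same vertices, and from one graph on eight vertices. Both can be realized with strict lists. The bound $3/8$ also holds for complete strict lists.

**A dual technique.** To show that these instances are the worst ones, we start from a minimum weighted vertex cover, the dual object also used in [7]. We cut one such cover at moving thresholds to obtain a cover for every coordinate of the signature. This technique also handles b-matchings. For one-sided preferences it gives the entire tradeoff, with the whole fair signature protected in place of the size alone.

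**A rounding technique.** We turn any lottery $x$, in polynomial time, into one matching that loses only $O(\sqrt{N_i(x)})$ in coordinate $i$, however many ranks there are. Some loss is necessary: on the path above, no single matching has ratio better than $1/4$.

### 1.1 Background

Rank-maximal matchings for one-sided lists were studied by Irving et al. [8]. The combinatorial algorithm of [7] handles two-sided lists by solving one small-weight matching problem per rank. Each of these problems can now be solved in almost-linear time [4], and in near-linear expected time by a recent preprint [11]. The limits proved here concern the quality of the solution, and hold regardless of running time.

The closest earlier work is by Chakrabarty and Swamy [2], who introduced the requirement $N_i\ge\alpha N_i^*$ under the name *rank approximation*. They showed that $1/2$ is the optimal constant for one-sided matching markets, and obtained a logarithmic factor for arbitrary sets of outcomes. Applying their matching result to a randomly chosen side gives $1/4$ for two-sided lists. We know of no earlier determination of the two-sided constant, or of the tradeoff with size in either model.

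Robust matchings [6, 10] give a different simultaneous guarantee, on the weight of the $k$ heaviest edges for every $k$. Our choice of thresholds was guided by the problem of prescribing the sum of two uniform random variables [9], although we use no theorem from that work. Our rounding builds on the known ideas of cutting long alternating paths [1, 3] and of using the sparsity of extreme points [5].

*Organization of the paper.* Section 2 gives the hard instances. Section 3 develops the dual technique and proves the main theorem. Section 4 passes from lotteries to single matchings.

## 2 Our hard instances

We first record what a rank-maximal matching achieves. Copies of the three-edge path show that the following bound is tight.

▶ **Lemma 2.** *A rank-maximal matching $M$ satisfies $N_i(M)\ge N_i^*/4$ for all $i$.*

**Proof.** Let $E_i$ consist of the edges with at least one rank at most $i$. The matching $M\cap E_i$ is maximal in $E_i$, since adding an edge of $E_i$ to it would increase $N_i$ and decrease none of $N_1,\dots,N_{i-1}$. So every matching in $E_i$ has at most $2|M\cap E_i|$ edges, and $N_i^*\le4|M\cap E_i|\le4N_i(M)$. ◀

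As in [7], an instance is *one-sided* if every vertex of $B$ gives rank $r$ to all its edges. In a pair of ranks, we list that of the $A$-endpoint first.

▶ **Lemma 3.** *We have $\alpha^*(0)\le\frac38$, and $\alpha^*(\beta)\le\frac32\beta(1-\beta)$ for $\beta\ge\frac12$. Moreover, if $\beta\ge\frac12$ and $\alpha>2\beta(1-\beta)$, then some one-sided instance has no $(\alpha,\beta)$-balanced lottery.*

**Proof.** Let $r$ be even, $A=\{a_1,\dots,a_r\}$ and $B=\{b_1,\dots,b_r\}$. The edge set is the union of the matchings
$$D_k=\{(a_j,b_l): j+l=k+1\},\qquad 1\le k\le r.$$
Note that $|D_k|=k$ and $\nu=r$. The edges of $D_k$ have ranks $(k,r)$ if $k$ is odd, and ranks $(\frac{r+k}2,\frac{r+k}2)$ if $k$ is even.

In both cases an edge of $D_k$ contributes exactly $r-k$ to $N_1+\dots+N_{r-1}$. In a matching $M$ with $p$ edges, the indices on each side are distinct. So the values $k=j+l-1$ sum to at least $p(p+1)-p=p^2$, and
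$$\sum_{i<r}N_i(M)\le p(r-p).$$
By concavity, every lottery satisfies
$$\sum_{i<r}N_i(x)\le|x|\,(r-|x|).\tag{1}$$
The right side is at most $r^2/4$. It is at most $\beta(1-\beta)r^2$ when $|x|\ge\beta r$ and $\beta\ge\frac12$.

Taking $D_k$ for the largest odd $k\le i$ shows that $N_i^*\ge i-1$. For $i>r/2$, taking $D_{2i-r}$ shows that $N_i^*\ge4i-2r$. Therefore
$$\sum_{i<r}N_i^*\ \ge\ r^2\int_0^1\max\{t,\,4t-2\}\,dt-O(r)\ =\ \tfrac23r^2-O(r).$$
Comparing this with (1) and letting $r$ grow proves the first two claims.

For the last claim, give ranks $(k,r)$ to $D_k$ for every $k$. Then (1) still holds, and $\sum_{i<r}N_i^*\ge r(r-1)/2$. ◀

When $\beta$ is close to $1$, a small instance gives a stronger bound.

▶ **Lemma 4.** *For every $\beta$, we have $\alpha^*(\beta)\le\frac43(1-\beta)$.*

**Proof.** Take a 4-cycle. Give ranks $(1,3)$ to the edges of one of its perfect matchings and ranks $(2,2)$ to those of the other. Attach to each cycle vertex a pendant edge with ranks $(3,3)$. Then $\nu=4$, $N_1^*=2$ and $N_2^*=4$.

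Let a balanced lottery put total mass $p$ and $p'$ on the two kinds of cycle edges. Then $p\ge2\alpha$ and $p+2p'\ge4\alpha$, so $p+p'\ge3\alpha$. Adding the degree constraints of the cycle vertices gives $|x|\le4-p-p'$. Hence $4\beta\le4-3\alpha$. ◀

These instances use ties and skip some ranks. The next lemma removes both features. It also shows that allowing additive errors of order $o(n)$ does not evade the bounds.

▶ **Lemma 5.** *Suppose $G$ has no $(\alpha,\beta)$-balanced lottery. Then, for some $\eta>0$, there are arbitrarily large instances with strict lists in which every lottery misses an inequality of Definition 1 by at least $\eta$ times the number of vertices. Moreover:*

1. *if $G$ is one-sided, they can be taken one-sided, with strict lists on $A$;*
2. *if $\beta=0$ and $|A|=|B|$, they can be taken with equal sides and complete strict lists.*

**Proof.** By compactness, there is a $\delta>0$ such that every lottery of $G$ misses some inequality by at least $\delta$. Let $\Delta$ be the maximum degree of $G$, and let $L=r\Delta$.

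Form $G'$ from $h$ copies of $G$ and $L$ dummy vertices on each side. The list of a non-dummy vertex has $r$ blocks of $\Delta$ positions. Its neighbors of rank $i$ go into block $i$, and distinct dummies fill all remaining positions. Dummies order their neighbors arbitrarily.

The maximum of $N_{i\Delta}$ in $G'$ is at least $hN_i^*$, and the maximum size is at least $h\nu$. Given a lottery $x'$ of $G'$, let $x$ be the average of its restrictions to the copies. The edges at dummies have total mass at most $2L$, so
$$N_{i\Delta}(x')\le hN_i(x)+4L,\qquad |x'|\le h|x|+2L.$$
Thus $x'$ misses an inequality by at least $h\delta-4L$. For large $h$ this is a fixed positive fraction of the number of vertices.

For (1), build lists only on side $A$ and let side $B$ give rank $L$ to all edges. For (2), append all missing vertices to the end of each list. A new edge between non-dummy vertices then has both ranks above $L$, so the bound on $N_{i\Delta}(x')$ is unchanged. The bound on $|x'|$ is not needed when $\beta=0$. ◀

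One might hope to keep maximum cardinality and compete only with maximum cardinality matchings. No constant is possible in that setting either. Join two vertices by $t$ internally disjoint paths, the $k$-th having $2^{k+1}-1$ edges. Give its odd edges ranks $(k,k)$ and its even edges ranks $(t+1,t+1)$. A perfect matching $M$ uses the odd edges of exactly one path. So, for $i\le t$, the best value of $N_i$ among perfect matchings is $2^{i+1}$, while $\sum_{i\le t}N_i(M)/2^{i+1}<2$. Every lottery over perfect matchings therefore has ratio below $2/t=O(1/\log n)$ in some coordinate.

## 3 Our dual technique

In Sections 3.1 and 3.2 we allow positive integer capacities $q(v)$. A *b-matching* is a set of edges with at most $q(v)$ of them at each vertex $v$. Here $N_i$ counts a vertex once for each partner of rank at most $i$. The quantities $\nu$ and $N_i^*$, and lotteries, then refer to b-matchings. The polytope $\{0\le x\le1,\ x(\delta(v))\le q(v)\}$ is integral, so its points are again lotteries. Here $\delta(v)$ is the set of edges at $v$.

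We write $t^+=\max\{t,0\}$, and $[\,\cdot\,]$ for the indicator of a condition.

### 3.1 Turning one cover into many

We will use the following observation. If $s+s'\le y+y'$, then
$$\tfrac12\big([s\le y]+[s'\le y]\big)+\tfrac12\big([s\le y']+[s'\le y']\big)\ge1.\tag{2}$$
Indeed, at least one of $s\le y$ and $s'\le y'$ holds, and so does at least one of $s'\le y$ and $s\le y'$.

▶ **Definition 6.** A *schedule* assigns to each $\theta>0$ four nonnegative *thresholds* $(s,S;s',S')$, piecewise linear in $\theta$, such that
$$s+s'\le1+\theta,\qquad s+S\le1+2\theta,\qquad s'+S'\le1+2\theta.\tag{3}$$
Its *load* $\Lambda(y)$ is the sum, over the four thresholds, of the length of the set of $\theta$ at which that threshold is at most $y$. We also allow a random choice among finitely many schedules, in which case $\Lambda$ is the expected load.

A threshold that crosses an interval at constant speed $v\neq0$ adds $1/|v|$ to the density $\Lambda'$ on that interval.

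▶ **Lemma 7.** *Let $0\le\alpha\le\frac23$. Let $\gamma:[0,1]\to[0,1]$ have integral $\beta$ and satisfy $\gamma(t)=\gamma(1-t)$. Put $\Gamma(y)=\int_0^{\min\{y,1\}}\gamma$. If some schedule satisfies*
$$\Gamma(y)+\tfrac\alpha2\Lambda(y)\le y\qquad\text{for all }y\ge0,\tag{4}$$
*then every instance, with any capacities, has an $(\alpha,\beta)$-balanced lottery.*

**Proof.** Suppose that some instance has none. By separation, there are $c,\mu_1,\dots,\mu_r\ge0$ with
$$W:=\max_x\Big(c|x|+\sum_i\mu_iN_i(x)\Big)<\beta c\nu+\alpha\sum_i\mu_iN_i^*.\tag{5}$$
As the inequality is strict, we may take $c>0$, and then scale to $c=1$.

Put $u_i=\sum_{j\ge i}\mu_j$. Then $W$ is the maximum weight of a b-matching when an edge with ranks $(i,j)$ has weight $w(e)=1+u_i+u_j$. By LP duality there are $y_v,z_e\ge0$ with
$$y_a+y_b+z_e\ge w(e)\ \text{ for each }e=(a,b),\qquad \sum_vq(v)y_v+\sum_ez_e=W.$$
For an edge $e=(a,b)$, denote its two $u$-values by $u_e\ge u'_e$. Put $\sigma_e=y_a+y_b$ and $\tau_e=(\sigma_e-1)^+$.

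We first bound $\nu$. The function $\Gamma$ is nondecreasing and 1-Lipschitz, and $\Gamma(y)+\Gamma(1-y)=\beta$ on $[0,1]$. Hence every edge satisfies $\Gamma(y_a)+\Gamma(y_b)+(1-\sigma_e)^+\ge\beta$. Summing over a maximum b-matching gives
$$\beta\nu\le\sum_vq(v)\Gamma(y_v)+\sum_e(1-\sigma_e)^+.\tag{6}$$

Next we bound the $N_i^*$. For $0<\theta\le u_1$, let $i(\theta)$ be the largest $i$ with $u_i\ge\theta$. Then
$$\sum_i\mu_iN_i^*=\int_0^{u_1}N^*_{i(\theta)}\,d\theta,$$
and an edge $e$ contributes $[\theta\le u_e]+[\theta\le u'_e]$ to $N_{i(\theta)}$.

Let $f_\theta(y)$ be half the number of thresholds at $\theta$ that are at most $y$. If $\theta\le\tau_e$, then (2) applies to the pair $(s,s')$. If $2\theta\le\tau_e$, it applies to both $(s,S)$ and $(s',S')$. So
$$f_\theta(y_a)+f_\theta(y_b)\ge[\theta\le\tau_e]+[2\theta\le\tau_e].$$
Summing over a b-matching that maximizes $N_{i(\theta)}$, we get
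$$N^*_{i(\theta)}\le\sum_vq(v)f_\theta(y_v)+\sum_e\Big([\tau_e<\theta\le u_e]+[\tau_e/2<\theta\le u'_e]\Big).$$
The term of $e$ integrates to $(u_e-\tau_e)^++(u'_e-\tau_e/2)^+$, which is at most $\frac32(u_e+u'_e-\tau_e)^+$. Integrating, and averaging if the schedule is random, we obtain
$$\sum_i\mu_iN_i^*\le\tfrac12\sum_vq(v)\Lambda(y_v)+\tfrac32\sum_e(u_e+u'_e-\tau_e)^+.\tag{7}$$

Now add $\alpha$ times (7) to (6). By (4), the terms of a vertex $v$ sum to at most $q(v)y_v$. Since $\frac32\alpha\le1$, the terms of an edge $e$ sum to at most
$$(1-\sigma_e)^++(u_e+u'_e-\tau_e)^+=(w(e)-\sigma_e)^+\le z_e.$$
So the right side of (5) is at most $W$, a contradiction. ◀

### 3.2 Our main theorem

We give three schedules. The first already yields the constant $3/8$.

▶ **Lemma 8.** *Every instance has a $(\frac38,\frac12)$-balanced lottery, and a $(\frac43\beta(1-\beta),\beta)$-balanced lottery for each $0<\beta<1$.*

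**Proof.** For $0<t<1$, take
$$s=t\theta,\qquad S=1+(2-t)\theta,\qquad s'=1+(1-t)\theta,\qquad S'=(1+t)\theta.$$
Then (3) holds with equality. The load is $\Lambda(y)=Py+Q(y-1)^+$, where
$$P=\frac1t+\frac1{1+t},\qquad Q=\frac1{1-t}+\frac1{2-t}.$$
Put $\alpha=2/(P+Q)$, $\beta=Q/(P+Q)$ and $\gamma\equiv\beta$. Note that $\alpha<\frac12$. The left side of (4) equals
$$\beta\min\{y,1\}+(1-\beta)y+\beta(y-1)^+=y,$$
so Lemma 7 applies. The choice $t=\frac12$ gives $P=Q=\frac83$, which proves the first claim.

As $t$ ranges over $(0,1)$, so does $\beta$. We have $1/P=t(1+t)/(1+2t)\ge\frac23t$, and likewise $1/Q\ge\frac23(1-t)$. Hence
$$\alpha=2\beta(1-\beta)\Big(\frac1P+\frac1Q\Big)\ge\tfrac43\beta(1-\beta).$$
This proves the second claim. ◀

▶ **Lemma 9.** *For $\frac12<\beta\le\frac23$, every instance has a $(\frac32\beta(1-\beta),\beta)$-balanced lottery.*

**Proof.** Put $g=2\beta-1\in(0,\frac13]$, so that $\alpha=\frac38(1-g^2)$. Let
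$$\theta_0=\frac1{3g},\qquad Y=\frac{1+3g}{6g},\qquad Z=\frac{1+g}{2g}.$$
Note that $1\le Y<Z$.

For $\theta\ge\theta_0$, take $s=s'=(1+\theta)/2$ and $S=S'=(1+3\theta)/2$. At $\theta_0$ these thresholds are $(Y,Z;Y,Z)$. For $\theta\le\theta_0$, interpolate linearly to this point from a random starting point at $\theta=0$. The starting point is $(0,1;0,1)$ with probability $3g$, and $(0,1;1,0)$ otherwise. The constraints (3) are linear and hold at both ends, so they hold throughout.

The contributions to $\Lambda'$ are as follows.

| Threshold moves | Expected number | Speed | Density added |
|---|---|---|---|
| from $0$ to $Y$ | $1+3g$ | $\frac12(1+3g)$ | $2$ |
| from $1$ to $Y$ | $1-3g$ | $\frac12(1-3g)$ | $2$ |
| from $0$ to $Z$ | $1-3g$ | $\frac32(1+g)$ | $\frac{2(1-3g)}{3(1+g)}$ |
| from $1$ to $Z$ | $1+3g$ | $\frac32(1-g)$ | $\frac{2(1+3g)}{3(1-g)}$ |
| from $Y$ upwards | $2$ | $\frac12$ | $4$ |
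| from $Z$ upwards | $2$ | $\frac32$ | $\frac43$ |

When $g=\frac13$, the second and third rows are absent. Adding the rows, we find:

- on $(0,1)$, $\ \Lambda'=\frac8{3(1+g)}=2(1-\beta)/\alpha$;
- on $(1,Z)$, $\ \Lambda'=\frac8{3(1+g)}+\frac8{3(1-g)}=2/\alpha$;
- on $(Z,\infty)$, $\ \Lambda'=\frac{16}3\le2/\alpha$.

So (4) holds with $\gamma\equiv\beta$. ◀

▶ **Lemma 10.** *For $0.92\le\beta\le1$, every instance has a $(\frac43(1-\beta),\beta)$-balanced lottery.*

**Proof.** Here $\alpha=\frac43(1-\beta)\le\frac3{28}$. Each row of the following schedule satisfies (3).

| $\theta$ | $s$ | $S$ | $s'$ | $S'$ |
|---|---|---|---|---|
| $(0,\frac13]$ | $\frac53\theta$ | $1+\frac13\theta$ | $\frac53\theta$ | $1+\frac13\theta$ |
| $(\frac13,\frac12]$ | $\frac34-\frac12\theta$ | $\frac14+\frac52\theta$ | $\frac52\theta-\frac14$ | $\frac54-\frac12\theta$ |
| $(\frac12,\frac23]$ | $\frac14+\frac12\theta$ | $\frac34+\frac32\theta$ | $\frac34+\frac12\theta$ | $\frac14+\frac32\theta$ |
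| $(\frac23,1]$ | $\frac54\theta-\frac14$ | $\frac54+\frac34\theta$ | $\frac54-\frac14\theta$ | $\frac94\theta-\frac14$ |
| $(1,\infty)$ | $\frac12+\frac12\theta$ | $\frac12+\frac32\theta$ | $\frac12+\frac12\theta$ | $\frac12+\frac32\theta$ |

Adding reciprocal speeds gives the density of the load.

| $y$ | $(0,\frac12)$ | $(\frac12,\frac59)$ | $(\frac59,\frac7{12})$ | $(\frac7{12},1)$ | $(1,\frac{13}{12})$ | $(\frac{13}{12},\infty)$ |
|---|---|---|---|---|---|---|
| $\Lambda'(y)$ | $\frac65$ | $\frac{26}5$ | $4$ | $\frac65$ | $\frac{56}3$ | at most $15$ |

In particular $\Lambda(1)=\frac32$.

Let $\rho$ equal $3$ on $[\frac5{12},\frac7{12}]$ and $\frac65$ on the rest of $[0,1]$. It is symmetric about $\frac12$, and its integral is also $\frac32$. We have $\Lambda'\le\rho$ on $(0,\frac12)$ and $\Lambda'\ge\rho$ on $(\frac12,1)$. It follows that $\Lambda(y)\le\int_0^y\rho$ for all $y\le1$.

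Take $\gamma=1-\frac\alpha2\rho$. Its values lie in $[0,1]$, its integral is $1-\frac34\alpha=\beta$, and (4) holds for $y\le1$. Beyond $1$, the function $\Gamma$ is constant and $\frac\alpha2\Lambda'\le\frac3{56}\cdot\frac{56}3=1$. So (4) holds for all $y$. ◀

Lemmas 3–5 and 8–10 now give our main theorem.

▶ **Theorem 11.** *For lotteries in bipartite graphs with two-sided preferences,*
$$\alpha^*(\beta)=\begin{cases}\frac38&\text{if }0\le\beta\le\frac12,\\[2pt] \frac32\beta(1-\beta)&\text{if }\frac12\le\beta\le\frac23,\\[2pt] \frac43(1-\beta)&\text{if }0.92\le\beta\le1.\end{cases}$$
*For $\frac23<\beta<0.92$, we have*
$$\tfrac43\beta(1-\beta)\le\alpha^*(\beta)\le\min\{\tfrac32\beta,\tfrac43\}\,(1-\beta).$$
*The guarantees hold for b-matchings as well. The upper bounds hold already for matchings with strict lists, and the bound $\frac38$ holds for complete strict lists.*

### 3.3 One-sided preference lists

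In a one-sided instance we can protect every coordinate of a given matching, such as the fair one, at the same cost as protecting the size alone.

▶ **Theorem 12.** *Let $M_0$ be any matching in a one-sided instance, and let $\frac12\le\beta\le1$. There is a lottery $x$ with*
$$N_i(x)\ge\max\{\beta N_i(M_0),\ 2\beta(1-\beta)N_i^*\}\qquad\text{for all }i.$$
*The factor $2\beta(1-\beta)$ cannot be increased, even if $M_0$ is fair and the lists on $A$ are strict.*

**Proof.** When $M_0$ is fair, the inequality for $i=r$ forces $|x|\ge\beta\nu$. So the last statement follows from Lemmas 3 and 5.

For existence, call the rank given by its $A$-endpoint the rank of an edge. After halving $N_r$, each $N_i$ counts the edges of rank at most $i$. Put $\alpha=2\beta(1-\beta)$.

Fix multipliers $\lambda_i,\mu_i\ge0$, and let $p_i=\sum_{j\ge i}\lambda_j$ and $u_i=\sum_{j\ge i}\mu_j$. Give each edge of rank $i$ the weight $p_i+u_i$, and let $y\ge0$ be a minimum cover of these weights. Its total is the maximum weight of a matching. By separation, it suffices to prove
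$$\beta\sum_i\lambda_iN_i(M_0)+\alpha\sum_i\mu_iN_i^*\le\sum_vy_v.\tag{8}$$

Define $i(\theta)$ as in Lemma 7. For $0<\theta\le u_1$, use the two thresholds
$$s=\beta\theta,\qquad s'=p_{i(\theta)}+(1-\beta)\theta.$$
Every edge of rank at most $i(\theta)$ has weight at least $s+s'$, so (2) applies to it. Since $s'$ is nondecreasing, the set of $\theta$ with $s'\le y$ is an initial interval. Let $h(y)$ be its length. Summing (2) over a matching that maximizes $N_{i(\theta)}$ and integrating gives
$$\sum_i\mu_iN_i^*\le\tfrac12\sum_v\big(y_v/\beta+h(y_v)\big).\tag{9}$$

Put $\phi(y)=y-(1-\beta)h(y)$. This is nonnegative because $s'\ge(1-\beta)\theta$. We claim that $\phi(y_a)+\phi(y_b)\ge p_i$ for every edge $(a,b)$ of rank $i$.

- Suppose $h(y_a)>u_i$. For $u_i<\theta<h(y_a)$ we have $i(\theta)<i$, so $y_a\ge s'\ge p_i+(1-\beta)\theta$. Letting $\theta$ tend to $h(y_a)$ gives $\phi(y_a)\ge p_i$. The case $h(y_b)>u_i$ is symmetric.
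- Otherwise, $\phi(y_a)+\phi(y_b)\ge p_i+u_i-2(1-\beta)u_i\ge p_i$.

Summing the claim over $M_0$ gives $\sum_i\lambda_iN_i(M_0)\le\sum_v\phi(y_v)$. Finally,
$$\beta\phi(y)+\tfrac\alpha2\big(y/\beta+h(y)\big)=y.$$
Together with (9), this proves (8). ◀

## 4 Finding a single matching: our rounding technique

The constants hidden in this section are absolute. In particular, they do not depend on $r$ or on the capacities.

▶ **Lemma 13.** *Given a rational fractional b-matching $x$, one can find in polynomial time a b-matching $M$ with $N_i(M)\ge N_i(x)-O(\sqrt{N_i(x)})$ for all $i$.*

**Proof.** For each integer $j\ge1$, let $i_j$ be the least rank with $N_{i_j}(x)\ge j^2$, if there is one. These ranks are defined once, from the initial $x$.

We modify $x$ in rounds. At the start of a round, let $F$ be the number of edges with fractional values, and put $k=\lceil\sqrt F\rceil$. If $k<200$, set those edges to zero and stop. Otherwise put $\ell=\lfloor k/200\rfloor$ and do the following.

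1. *Protect some ranks.* Sort the $2F$ ranks of the fractional edges, with repetitions. Let $I$ consist of every $k$-th entry of this list, together with those of $i_1,\dots,i_k$ that exist. Then $|I|\le3k$.
2. *Sparsify.* Move to an extreme point of the set of fractional b-matchings that agree with $x$ on its integral edges and on $N_i$ for all $i\in I$.
3. *Cut.* Call a vertex *inner* if its capacity constraint is tight and it has exactly two fractional edges. The fractional edges split into *threads*: maximal paths, possibly closed, whose interior vertices are inner. Divide each thread into consecutive *windows* of $2\ell$ edges and a shorter remainder. In each window, set to zero an edge whose smaller rank is largest.
4. *Shift.* A *segment* is a nonempty part of a thread between two consecutive cut edges. Its values alternate between some $\lambda$ and $1-\lambda$, and any choice of $\lambda\in[0,1]$ is feasible. Move these parameters to an extreme point subject to keeping $N_i$ unchanged for all $i\in I$.

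We first show that a round at least halves $F$. After step 2, let $H$ be the graph of fractional edges and $T$ its set of tight vertices. Each vertex of $T$ has degree at least two in $H$, since capacities are integers. At an extreme point we have $|E(H)|\le|T|+|I|$, and so
$$\sum_{v\notin T}\deg_H(v)+\sum_{v\in T}(\deg_H(v)-2)\le2|I|.$$
A vertex that is not inner contributes at least a third of its degree to this sum. Hence at most $3|I|$ threads end at such vertices.

The other threads are even cycles of inner vertices. There are at most $|I|$ of them, since otherwise a nonzero combination of their alternating directions would preserve all the constraints of step 2. Thus there are at most $4|I|$ threads.

Each thread has fewer than $6\ell$ uncut edges outside its segments. After step 4 at most $|I|$ segments are fractional, and each has fewer than $4\ell$ edges. The number of fractional edges is therefore at most
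$$28\ell|I|\le84\ell k\le0.42k^2\le F/2.$$
So there are $O(\log|E|)$ rounds, each solving two linear programs, and $\sqrt F$ decreases geometrically.

It remains to bound the loss. Fix a rank $i$ and let $N$ be the initial value of $N_i(x)$. The claim is trivial if $N<1$. Otherwise put $j=\lfloor\sqrt N\rfloor$. Then $i_j\le i$, and initially $j^2\le N_{i_j}(x)\le N$. We follow the value of $N_{i_j}$.

The rounds with $k\ge j$ come first. In these rounds $i_j\in I$, so $N_{i_j}$ changes only in step 3 and never exceeds $N$. If a cut edge contributes to $N_{i_j}$, then so does every edge of its window, and the window has mass $\ell$. There are thus at most $N/\ell$ such cuts, and the round loses at most $2N/\ell=O(N/k)$. These losses sum to $O(N/j)=O(j)$.

Now consider a round with $k<j$. There are at most $F/(2\ell)$ cuts, so each protected count loses $O(k)$. Let $i'$ be the largest element of $I\cup\{0\}$ that is at most $i_j$, with $N_0=0$. Fewer than $k$ entries of the list in step 1 lie in $(i',i_j]$, so $N_{i_j}-N_{i'}$ changes by less than $k$. The round therefore loses $O(k)$, and these losses also sum to $O(j)$.

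The final step loses $O(1)$. Hence $N_i(M)\ge N_{i_j}(M)\ge j^2-O(j)\ge N-O(\sqrt N)$. ◀

The values $\nu$ and $N_i^*$ can be computed by maximum weight b-matching, with weights in $\{0,1,2\}$. For a given $\beta$, the best $\alpha$ for the instance, and a lottery attaining it, are then found by one linear program. Rounding this lottery gives Theorem 14, whose last statement follows from Lemmas 3 and 5.

▶ **Theorem 14.** *Given a bipartite graph with two-sided preferences, capacities, and a rational $\beta\in[0,1]$, one can compute in polynomial time a b-matching $M$ with*
$$|M|\ge\beta\nu-O(\sqrt\nu)\qquad\text{and}\qquad N_i(M)\ge\alpha^*(\beta)\,N_i^*-O\big(\sqrt{N_i^*}\big)\ \text{ for all }i.$$
*In particular, with unit capacities one can compute a matching with $N_i(M)\ge\frac38N_i^*-O(\sqrt{N_i^*})$ for all $i$. The constant $\frac38$ cannot be increased, even for complete strict lists and with any additive error of order $o(n)$.*
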